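\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{How Accurate Must the Hubs Be? An Exact Criterion for Containing Misinformation on Random IoBT Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The misinformation model of Abuzainab and Saad for the Internet of Battlefield Things (IoBT) is studied on the random graph itself, without the mean-field approximation. A node of degree $k$ inspects one item at a time and misses a false item with probability $b_k\in(0,1/2]$. The graph is a configuration model whose degree distribution $P$ has finite mean and yields a giant component, and the inspection and recovery rates are bounded above and below. It is proved that the infected proportion can be kept of the order of the attack rate, at some positive link rate, if and only if $\sum_k k^2P(k)\,b_k\exp(b_kk^{\theta})<\infty$ for some $\theta>0$. Otherwise an arbitrarily weak attack infects a fixed fraction of the network under every policy. On power-law graphs with exponent $\gamma>3$, any polynomial decay of $b_k$ is therefore enough and no slower decay is. A discounted game among the nodes is then analyzed. For power-law graphs with $\gamma>2$, miss probabilities of order $k^{-\zeta}$ and infection costs of order $k^{\sigma}$, where $\zeta,\sigma>0$, every stationary Markov perfect equilibrium contains the misinformation at small link rates if $\min(\zeta,\sigma)>3-\gamma$. If $\min(\zeta,\sigma)<3-\gamma$ and the cost of doubting is linear, no such equilibrium does.
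\end{abstract}

\section{Introduction}

An adversary who plants false data in a few devices of a large network can rely on the network to spread them. Abuzainab and Saad \cite{AS} proposed a distributed defense for the Internet of Battlefield Things (IoBT): each node decides whether to accept an incoming item or to hold it for inspection by an imperfect classifier. They described the network as a random graph with heterogeneous degrees, replaced the graph by its degree-based mean-field approximation \cite{PV}, and solved the resulting game numerically. Their convergence theorem concerns short horizons and finitely many players who still interact through population averages. This leaves open whether the defense works on the graph, how good the classifiers must be, and whether selfish nodes will use them.

Protection and verification games are usually studied through approximations of this kind \cite{BGU,MPT}. The results of \cite{LS,NT} treat games on actual sparse graphs, but do not address epidemic thresholds. For uncontrolled epidemics, the approximation is known to mislead. The SIS process has threshold zero on power-law graphs \cite{CD}, and its threshold is positive exactly when the degrees have an exponential moment \cite{HD,BNNS}. Two remedies related to inspection have been examined. The first is to weaken the links at hubs. If the rate between degrees $k$ and $k'$ is multiplied by $(kk')^{-\zeta}$, the threshold on power-law trees stays zero for all $\zeta<1/2$ \cite{BKV}. The second is a refractory period, as in the SIRS process. It makes the lifetime of a star polynomial \cite{LNY}, yet He, Dhara and Mukherjee \cite{HDM} showed that hierarchical stars keep the threshold at zero on power-law graphs. Related survival results appear in \cite{CSW,GKK,LN}.

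Inspection combines the two remedies, because a node rejects most false items and receives nothing while it is inspecting. It is also a controlled process, and equilibrium strategies may depend on the whole network. The results above do not cover this situation.

This paper determines exactly when inspection can contain misinformation. Under the assumptions of Section II, the contributions are as follows.
\begin{itemize}
\item We give a necessary and sufficient condition on the degree distribution and the miss probabilities $b_k$ (Theorem \ref{main}). No regularity is assumed of either, and the degrees may have infinite variance. The impossibility half holds even for centralized policies.
\item We show that two remedies which fail separately succeed together. On power-law graphs of finite variance, $b_k$ of order $k^{-0.01}$ gives a positive threshold, while $b_k$ of order $(\log k)^{-100}$ does not. The mean-field model predicts success in both cases.
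\item When $b_k\le Bk^{-\theta}$, we show that the mean-field threshold is correct up to constant factors that do not depend on the degree distribution or on the maximum degree.
\item We give a condition under which every equilibrium of a discounted game on the graph contains misinformation (Theorem \ref{game}). For power laws and a linear cost of doubting, the condition is sharp in the exponents (Theorem \ref{phase}). There is a regime in which a planner succeeds and every equilibrium fails.
\end{itemize}

The containment proof represents subtrees as queues. It builds on the recursion of Bhamidi, Nam, Nguyen and Sly \cite{BNNS}, which relates mean excursion times to stationary probabilities. The new tool is a bound on the higher moments of the busy period of merged queues (Lemma \ref{merge}). The impossibility proof extends the hierarchical-star idea of \cite{HDM,CSW} and uses the Lipschitz percolation argument of \cite{DDGHS}.

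Section II sets up the model. Section III gives the containment criterion, Section IV treats the game, and Section V concludes. The lemmas are proved in the appendices.

\section{System Model}

\subsection{Epidemic Model}

Let $P$ be a distribution on $\{1,2,\dots\}$ with finite mean $\langle k\rangle$, and put $q_k=kP(k)/\langle k\rangle$. We assume the giant component condition $\sum_k q_k(k-1)>1$, where the sum may be infinite. The network is the configuration model on $N$ nodes with independent degrees $k_v$ of law $P$, one half-edge being added if their sum is odd. We write \emph{whp} for a property of the graph whose probability tends to one as $N\to\infty$.

Let $\T$ be the random tree whose root has degree law $P$ and whose other nodes independently have degree law $q$. Expectation over $\T$ is denoted by $\mathbf E$, and $B(v,h)$ is the ball of radius $h$ around $v$. We use local convergence \cite[Ch.~4]{vdH}: for every $h$ and every bounded function $F$ of rooted balls,
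\begin{equation}\label{LC}
\frac1N\sum_vF(B(v,h))\longrightarrow \mathbf E\,F(B_{\T}(\mathrm{root},h))\quad\text{in probability.}
\end{equation}

As in \cite{AS}, a node is susceptible ($S$), exposed ($E$, inspecting a false item), latent ($L$, inspecting a true item), or infected ($I$). The attacker injects false items into each node at rate $\lambda\in(0,1]$. An infected node sends them along each link at rate $\beta\in(0,1]$. Let $n_v$ be the number of links from $v$ to infected nodes, and let $R_v=\lambda+\beta n_v$. A node $v$ of degree $k$ with acceptance probability $\alpha_v$ has the transition rates
\begin{align*}
S\to I&:\ \alpha_vR_v, & S\to E&:\ (1-\alpha_v)R_v, & S\to L&:\ (1-\alpha_v)(1-\lambda)1_{\{n_v=0\}},\\
E\to I&:\ \mu_kb_k, & E\to S&:\ \mu_k(1-b_k), & L\to S&:\ \mu_k,\qquad I\to S:\ \nu_k .
\end{align*}
We assume $0<b_k\le1/2$ and $\mu_k,\nu_k\in[\kappa,1/\kappa]$ for some $\kappa>0$.

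In \cite{AS}, $b_k$ is called $\beta^E_k$, $\mu_k$ is $1-\delta_k$, and $\beta=1$. The mean-field rates used there arise on replacing $n_v$ by $k\Theta$ and $1_{\{n_v=0\}}$ by $(1-\Theta)^k$, where $\Theta$ is the probability that a link points to an infected node. We take one device type per degree, as in their simulations, and allow unbounded degrees.

A \emph{policy} chooses all the $\alpha_v(t)\in[0,1]$ predictably, knowing the parameters, the graph and the past states of all nodes. Let $I_N(t)$ be the expected proportion of infected nodes at time $t$, given the graph.
\begin{itemize}
\item A family of policies \emph{contains} misinformation if there is $C<\infty$ such that, for every $\lambda\in(0,1]$, whp every policy in the family has $\sup_tI_N(t)\le C\lambda$ when all nodes start susceptible.
\item Misinformation is \emph{endemic} if there is $\iota>0$ such that, for every $\lambda\in(0,1]$ and some $T=T(\lambda)$, whp $\inf_{t\ge T}I_N(t)\ge\iota$ for every policy and every initial state.
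\end{itemize}

\subsection{Cost Functions}

A node $v$ of degree $k$ pays $c_k\ge1$ per unit time while it is infected. In the other states it pays a quality-of-information cost $\psi_v(x,\alpha_v)\in[0,1]$, where $x$ is the state of the network and $\alpha_v$ matters only in state $S$. Thus $c_k$ measures the infection cost relative to the largest possible loss of quality. The function $\psi_v$ is otherwise arbitrary, so a normalized quadratic cost as in \cite{AS} is allowed. We call the cost \emph{linear} if $\psi_v=1-\alpha_v$ in state $S$. Since our questions concern long times, we replace the finite horizon of \cite{AS} by discounting at a rate $r>0$.

\section{Containment on the Random Graph}

\subsection{The Mean-Field Prediction}

For a sequence $f_k\in(0,1]$ and $\theta\in(0,1]$, define
\begin{equation}
\R=\sum_kq_k\,k\,b_k,\qquad \R_\theta(f)=\sum_kq_k\,k\,f_k\exp(f_kk^{\theta}).
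\end{equation}
Suppose that all nodes start susceptible and always doubt, that is, $\alpha\equiv0$. The mean-field proportions then satisfy $\dot m^E_k\le\lambda+\beta k\Theta-\mu_km^E_k$ and $\dot m^I_k=\mu_kb_km^E_k-\nu_km^I_k$, with $\Theta=\sum_kq_km_k^I$. Hence $\sup_t m^I_k\le b_k(\lambda+\beta k\sup_t\Theta)/\kappa$, and the infected proportion is $O(\lambda)$ as soon as $\beta\R<\kappa$.

The mean-field model therefore predicts a positive threshold whenever $\R<\infty$. It ignores the fact that an item sent by a hub can return to that hub. The exponential factor in $\R_\theta$ accounts for this echo.

\subsection{The Exact Criterion}

\begin{thm}\label{main}
Under the assumptions of Section II, the following hold for $\beta\in(0,1]$.
\begin{enumerate}
\item For each $\theta\in(0,1]$ there is $\varepsilon>0$, depending only on $\theta$ and $\kappa$, such that always doubting contains misinformation if $\beta\R_\theta(b)\le\varepsilon$.
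\item There is $C$, depending only on $\kappa$, such that misinformation is endemic if $\beta\R\ge C$.
\item If $\R_\theta(b)=\infty$ for every $\theta\in(0,1]$, then misinformation is endemic for every $\beta$.
\end{enumerate}
Consequently, some policy contains misinformation at some $\beta\in(0,1]$ if and only if $\R_\theta(b)<\infty$ for some $\theta>0$.
\end{thm}

\begin{proof}
Three lemmas are needed. The first is stated for a wider class of policies, which will include the equilibria of Section IV.

\begin{lem}\label{contain}
Let $\theta\in(0,1]$, $M\ge0$, and $b_k\le f_k\le1$ with $\R_\theta(f)<\infty$. Put $\hat\beta_k=\beta b_k+\min(\beta,Mf_k)$. There is $\varepsilon=\varepsilon(\theta,\kappa,M)>0$ such that, if
\begin{equation}\label{small}
\sum_kq_k\,k\,\hat\beta_k\exp(f_kk^\theta)\le\varepsilon,
\end{equation}
then the family of all policies under which susceptible nodes always satisfy
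\begin{equation}\label{vig}
\alpha_v\beta n_v\le Mf_{k_v}
\end{equation}
contains misinformation. From an arbitrary initial state, the same bound on $I_N(t)$ holds for $t\ge2/\lambda$.
\end{lem}
\begin{proof}See Appendix A.\end{proof}

A \emph{site} is a pair $(v,n)\in\T\times\mathbb Z$ in which $n$ has the parity of the depth of $v$. A \emph{walk} is a sequence of sites $(v_n,n)$ in which $v_{n+1}$ is adjacent to $v_n$. Given $\T$, declare each site $(v,n)$ open independently with probability $a_{k_v}$. A walk is open if all its sites are open.

\begin{lem}\label{compare}
There is $\eta=\eta(\kappa)>0$ with the following property. If $a_k=\eta\beta^2b_k$ and, with positive probability, an infinite open walk starts at $(\mathrm{root},0)$, then misinformation is endemic. The same holds with $a_k=\eta\beta b_k$ if the walk is required to move away from the root at every step.
\end{lem}
\begin{proof}See Appendix B.\end{proof}

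\begin{lem}\label{echo}
Suppose that for every $\theta>0$ there are infinitely many $k$ with
\begin{equation}\label{bad}
b_k>k^{-\theta}\quad\text{and}\quad P(k)>\exp(-k^\theta).
\end{equation}
If $a_k=\eta_0b_k$ for a constant $\eta_0\in(0,1]$, then with positive probability an infinite open walk starts at $(\mathrm{root},0)$.
\end{lem}
\begin{proof}See Appendix C.\end{proof}

Part 1) is Lemma \ref{contain} with $M=0$ and $f=b$.

For part 2), take $a_k=\eta\beta b_k$ and consider the nodes whose strict ancestors $u$ all have $(u,\mathrm{depth}(u))$ open. Below the root, they form a branching process of mean
\[
\eta\beta\sum_kq_k(k-1)b_k\ge\eta(\beta\R-1).
\]
It is supercritical if $\beta\R\ge2+1/\eta$, and then Lemma \ref{compare} applies.

For part 3), we may assume $\R<\infty$ by part 2). Suppose that \eqref{bad} holds for only finitely many $k$, for some $\theta\in(0,1]$. In $\R_{\theta/2}(b)$, the terms with $b_k\le k^{-\theta}$ sum to at most $e\R$. All but finitely many of the other terms are at most $k^2\exp(k^{\theta/2}-k^\theta)$. So $\R_{\theta/2}(b)<\infty$, contrary to the hypothesis. Hence Lemmas \ref{echo} and \ref{compare} apply.
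\end{proof}

If $b_k\le Bk^{-\theta}$ for all $k$, then $\R_\theta(b)\le e^B\R$. Parts 1) and 2) then place the transition between $\beta\R=\varepsilon e^{-B}$ and $\beta\R=C$, whatever the degree distribution. This covers the bounded degrees of \cite{AS}, with constants independent of the maximum degree. For scale-free networks, the criterion takes the following form.

\begin{cor}
Let $P(k)\asymp k^{-\gamma}$ for large $k$, with $\gamma>2$. Containment is possible at some $\beta\in(0,1]$ if and only if $b_k=O(k^{-\theta})$ for some $\theta>0$ and $\sum_kk^{2-\gamma}b_k<\infty$. The second condition is automatic when $\gamma>3$.
\end{cor}
\begin{proof}
The two conditions give $\R_\theta(b)<\infty$ for small $\theta$. Conversely, $\R_\theta(b)<\infty$ implies $\R<\infty$. It also implies $b_k\le k^{-\theta/2}$ for large $k$, since otherwise the terms of $\R_\theta(b)$ are unbounded.
\end{proof}

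\section{The IoBT Game on the Random Graph}

\subsection{Game Formulation}

Each node observes the network state $x$, as in the finite game of \cite{AS}, and minimizes its expected discounted cost. An \emph{equilibrium} is a stationary Markov perfect equilibrium: a profile $(\alpha_v(x))$ from which no node can gain by deviating, whatever the initial state. If each $\psi_v$ is continuous and convex in $\alpha_v$, an equilibrium exists by the usual application of Kakutani's theorem \cite{Fink}. We do not need uniqueness, because the following bounds hold in all equilibria.

\begin{prop}\label{br}
In an equilibrium, let $v$ be a susceptible node of degree $k$ with $n_v\ge1$.
\begin{enumerate}
\item If
\begin{equation}\label{stake}
\mu_kb_k\le r/4\quad\text{and}\quad c_k\ge4(r+\nu_k)/r,
\end{equation}
then $\alpha_vR_v\le2(r+\nu_k)/c_k$.
\item Let the cost be linear. Then $\alpha_v=1$ if $R_vc_k<r$, and $\alpha_v=0$ if \eqref{stake} holds and $R_vc_k>2(r+\nu_k)$.
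\end{enumerate}
\end{prop}

\begin{proof}
Let $U$ be the equilibrium value function of $v$. Let $x^I$ and $x^E$ be the current state with $v$ moved to $I$ and $E$, and put $\Delta=U(x^I)-U(x^E)$. The transition $S\to L$ has rate zero because $n_v\ge1$. By the Bellman equation, $\alpha_v$ therefore minimizes $\psi_v(x,\alpha)+\alpha R_v\Delta$.

We have $0\le U\le c_k/r$ and $U(x^I)\ge c_k/(r+\nu_k)$. A node that always doubts becomes infected at rate at most $\mu_kb_k$, whatever the others do. Hence
\[
U(x^E)\le\frac1r+\frac{\mu_kb_k}{r}\cdot\frac{c_k}{r+\nu_k}.
\]
Thus $\Delta\le c_k/r$ always, and $\Delta\ge c_k/(2(r+\nu_k))$ under \eqref{stake}. Comparing $\alpha_v$ with $0$ gives $\alpha_vR_v\Delta\le1$, which proves 1). For linear cost, the coefficient of $\alpha$ is $R_v\Delta-1$, which proves 2).
\end{proof}

\subsection{Containment at Equilibrium}

Proposition \ref{br} shows that a selfish node admits false items from its neighbors at a rate of order at most $\max(b_k,1/c_k)$.

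\begin{thm}\label{game}
Suppose that \eqref{stake} holds for all large $k$, and put $f_k=\max(b_k,1/c_k)$. If $\R_\theta(f)<\infty$ for some $\theta\in(0,1]$, then for all sufficiently small $\beta$ the family of all equilibria contains misinformation.
\end{thm}

\begin{proof}
Proposition \ref{br} gives \eqref{vig} for large degrees. For the finitely many other degrees, \eqref{vig} follows from $\alpha_v\beta n_v\le k_v$ after enlarging $M$. This $M$ does not depend on $\beta$, $\lambda$ or the graph. Since $\hat\beta_k\le\min(2\beta,(1+M)f_k)$, the sum in \eqref{small} tends to zero with $\beta$ by dominated convergence. Lemma \ref{contain} completes the proof.
\end{proof}

In particular, suppose that $b_k\to0$ and $c_k\ge1/b_k$. By Theorems \ref{main} and \ref{game}, selfish nodes then contain misinformation at small link rates exactly when a central planner can. The next theorem shows that some growth of the infection costs can be necessary.

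\begin{thm}\label{phase}
Let $P(k)\asymp k^{-\gamma}$, $b_k\asymp k^{-\zeta}$ and $c_k\asymp k^{\sigma}$ for large $k$, with $\gamma>2$ and $\zeta,\sigma>0$. For all sufficiently small $\beta$, the following hold.
\begin{enumerate}
\item If $\min(\zeta,\sigma)>3-\gamma$, the family of all equilibria contains misinformation.
\item If $\min(\zeta,\sigma)<3-\gamma$ and the cost is linear, no equilibrium does: for every $C$ and all small enough $\lambda$, whp every equilibrium has $\sup_tI_N(t)>C\lambda$ from the all-susceptible state.
\end{enumerate}
\end{thm}

\begin{proof}
Part 1) is Theorem \ref{game} with $\theta=\min(\zeta,\sigma,1)$. Part 2) uses one more lemma.

\begin{lem}\label{selfish}
There is $\eta'=\eta'(\kappa)>0$ with the following property. Let $K\le K'$ be fixed. Consider policies under which nodes of degree at most $K$ accept when $n_v=1$, and nodes of degree above $K'$ doubt when $n_v\ge1$. Suppose that $\R<\infty$ and
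\[
\Gamma:=\eta'\beta\sum_{k\le K}q_k(k-1)>1 .
\]
Then for every $C$ and all small enough $\lambda$, whp every such policy has $\sup_tI_N(t)>C\lambda$ from the all-susceptible state.
\end{lem}
\begin{proof}See Appendix D.\end{proof}

If $\zeta\le3-\gamma$, then $\R=\infty$ and misinformation is endemic. Otherwise $\sigma<3-\gamma<\zeta$, so $\R<\infty$. Take $\lambda\le\beta$. By Proposition \ref{br}, every equilibrium is a policy as in Lemma \ref{selfish}, with $K$ and $K'$ of order $\beta^{-1/\sigma}$. Then $\Gamma\asymp\beta^{1-(3-\gamma)/\sigma}$, which exceeds one for small $\beta$.
\end{proof}

Thus, for linear cost and $\sigma<3-\gamma<\zeta$, the classifiers are good enough for a planner at small link rates, yet every equilibrium fails. Nodes of intermediate degree have too little at stake to inspect.

\section{Conclusion}

We have determined when inspection can contain misinformation on a configuration model with finite mean degree and a giant component. The mean-field sum $\R$ must be finite, and each large degree must have either a polynomially small miss probability or a stretched-exponentially small frequency. When $b_k\to0$ and $c_k\ge1/b_k$, selfish nodes obtain a positive threshold whenever a planner does. The results concern the infected proportion and not the extinction time. We have not located the exact threshold constant, and for equilibria we have proved a converse only in the setting of Theorem \ref{phase}.

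\section*{Appendix A: Proof of Lemma \ref{contain}}

Fix an integer $p\ge3$ with $1/p<\theta$. Constants $C$ in this appendix depend only on $\theta$, $\kappa$ and $M$.

\subsection*{1) Chains and their speed}

Every infection is caused by one item, sent by a neighbor or by the attacker. Tracing these items backward from an infected node gives its \emph{chain}, a space-time path that stays at each node from the receipt of the item until it is passed on.

Call a transmission \emph{effective} if it leads to an infection, at once or after inspection. All transmissions on a chain are effective. The outcome of an inspection may be drawn when the inspection starts and hidden from the policy until it ends; this does not change the law of the process. By \eqref{vig}, effective transmissions along a link into a node of degree $k$ then have rate $\alpha\beta+(1-\alpha)\beta b_k\le\hat\beta_k$. So they can be obtained by thinning independent Poisson processes of rates $\hat\beta_k$, which are also independent of the injections.

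\begin{lem}\label{speed}
Let $\hat\beta_k\le2$ be any rates with $\Lambda=\sum_kq_kk\hat\beta_k<\infty$, and fix $h\ge0$ and $T>0$. If $B(v,H)$ is a tree, let $\phi_H(v)$ be the probability that these Poisson processes contain, within a given interval of length $T$, a time-ordered path from distance $H$ to distance $h$ from $v$. Otherwise let $\phi_H(v)=1$. Then $\mathbf E\,\phi_H(\mathrm{root})\to0$ as $H\to\infty$.
\end{lem}

\begin{proof}
Such a path crosses the $H-h$ links of a geodesic in order. Condition on the nodes of $\T$ up to depth $h+1$, and let $n$ be their number. The conditional probability is at most $2n\Lambda^{H-h-1}T^{H-h}/(H-h)!$, which tends to zero. Dominated convergence finishes the proof.
\end{proof}

\subsection*{2) Queues on a finite rooted tree}

Fix a finite rooted subtree of the network. Let $T_u$ be the part consisting of $u$ and its descendants, and write $\hat\beta_u=\hat\beta_{k_u}$. For a node $u$ of degree $k$ in the network, put $s=k^{1/p}$ and attach independent Poisson processes on $\mathbb R$:
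\begin{itemize}
\item \emph{recovery} marks of rate $\nu_k$ and \emph{discard} marks of rate $\mu_k(1-b_k)$;
\item \emph{miss} marks of rate $\mu_kb_k$, \emph{gate} marks of rate $Mf_k+1/s$, and a set $A_u$ of \emph{entry} marks of rate $\hat\beta_k$.
\end{itemize}
Marks of the last three kinds are called \emph{triggers}. Their total rate $g$ satisfies
\begin{equation}\label{g}
g\le C,\qquad 1\le gs\le1+Cf_kk^{1/p}.
\end{equation}

From any time and history, the controlled process can be continued as follows. Recoveries occur at recovery marks, and inspections end at discard or miss marks. Effective transmissions from the parent are thinned from the entry marks, and every inspection of an item from the parent has its outcome drawn in advance. The outcome of any other inspection is given by the type of the mark that ends it. Immediate acceptances from neighbors other than the parent are thinned from the gate marks, which \eqref{vig} allows. All remaining transitions use additional independent clocks.

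We now define, from the leaves upward, a time $\tau_u(t)>t$ and a set $O_u(t)\subset T_u\times[t,\tau_u(t)]$ that depend only on the marks. Let $\rho(t)$ be the first recovery mark of $u$ after the first discard mark of $u$ after $t$. Let $i$ range over the children of $u$ and one dummy index, for which $A_i=\emptyset$ and $\hat\beta_i=0$. Put
\[
\ell_i(t)=\rho\Big(\max\big(\{t\}\cup\{\tau_i(t'):t'\in A_i\cap(t,\rho(t)]\}\big)\Big).
\]
A trigger of $u$ at time $t$ keeps \emph{queue $i$} busy during $[t,\ell_i(t))$. The \emph{merged queue} is busy when at least one of these queues is.

Place a trigger at $t_0$ and delete the earlier ones. Let $\tau_u(t_0)$ be the first time after $t_0$ at which the merged queue is idle. Let $O_u(t_0)$ be the union of $\{u\}\times[t_0,\tau_u(t_0)]$ and all sets $O_i(t')$ such that $t'\in A_i\cap(t,\rho(t)]$ for a trigger $t\in[t_0,\tau_u(t_0))$.

Both $\ell_i(t)$ and $\tau_u(t)$ are stopping times for the marks after $t$, and the definitions commute with time shifts. Deleting triggers only shrinks the busy set, so
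\begin{equation}\label{nest}
\tau_u(t_1)\le\tau_u(t_0)\ \text{ and }\ O_u(t_1)\subset O_u(t_0)\quad\text{for every trigger }t_1\in(t_0,\tau_u(t_0)).
\end{equation}

We claim that a piece of a chain that enters $u$ from its parent at time $t_0$ and stays in $T_u$ lies in $O_u(t_0)$. The same holds for a piece that is at the root at time $t_0$.

The proof is by induction from the leaves. The first stay at $u$ ends by $\rho(t_0)$. Suppose that a stay at $u$ belongs to a trigger $t\in[t_0,\tau_u(t_0))$ and ends by $\rho(t)$. If the chain then moves to a child $i$, it does so at some $t'\in A_i\cap(t,\rho(t)]$. By induction it remains in $O_i(t')$ while it is in $T_i$, so it can return to $u$ only by time $\tau_i(t')$. It then infects $u$ either at once, at a gate mark, or at a miss mark that precedes the next discard mark. In both cases this happens at a trigger $t_1<\ell_i(t)\le\tau_u(t_0)$, and the new stay ends by $\rho(t_1)\le\tau_u(t_0)$. This proves the claim.

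Let $D=\tau_u(0)$ and $\tilde D_i$ denote the busy periods of the merged queue and of queue $i$. Define
\[
m_u=\E D^p,\qquad V_u=\E|O_u(0)|,
\]
where $|\cdot|$ is length summed over nodes. Steps 3) and 4) show inductively that these are finite.

\subsection*{3) One child}

Start queue $i$ with a trigger at $t_0=0$. Given $t_n$, put $t_{n+1}=t_n+1$ if $A_i$ has no mark in $(t_n,t_n+1]$. Otherwise put $t_{n+1}=\tau_i(t')$, where $t'$ is the first such mark. By \eqref{nest}, all marks $t''\in A_i\cap(0,t_n]$ have $\tau_i(t'')\le t_n$.

Call step $n$ \emph{final} if $(t_n,t_n+1]$ contains no trigger of $u$ and no mark of $A_i$, and $\rho(t_n)\le t_n+1$. Queue $i$ is idle at the end of a final step. Given the past, each step is final with probability at least $1/C$, and its length has $p$th moment at most $2^p(1+\hat\beta_im_i)$. Summing over the steps with Minkowski's inequality gives
\begin{equation}\label{one}
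\E\tilde D_i^{\,p}\le C(1+\hat\beta_im_i).
\end{equation}
The sets $O_i(\cdot)$ generated during this busy period are covered, by \eqref{nest}, by those of the first marks $t'$ above. Their union therefore has expected size at most $C\hat\beta_iV_i$.

\subsection*{4) All children together}

Put $Z=1+g\E D$, $Z_i=1+g\E\tilde D_i$, and $\epsilon_i=gs^{1-p}\,\E\tilde D_i^{\,p}$.

\begin{lem}\label{merge}
We have
\[
\E D^p\le Cs^pe^{pgs}\prod_i(1+C\epsilon_i),\qquad \frac Z{Z_i}\le e^{gs}\prod_{j\ne i}(1+\epsilon_j).
\]
\end{lem}

\begin{proof}
Rescale time so that $s=1$; then $g\ge1$. Run the queues with all the triggers on $\mathbb R$. Let $Y$ be the time for which the merged queue has been continuously busy at time $0$, with $Y=0$ if it is idle. Define $Y_i$ likewise for queue $i$.

A queue started empty is an alternating renewal process with exponential idle periods of rate $g$. As the starting time tends to $-\infty$, its busy set increases to the stationary one. The renewal theorem gives
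\begin{equation}\label{age}
\Pp(Y=0)=\frac1Z,\qquad \Pp(Y\in dy)=\frac{g\,\Pp(D>y)}{Z}\,dy\quad(y>0),
\end{equation}
and the same for each $Y_i$. The first identity also holds if $Z=\infty$.

\emph{The idle probability.} Let $z_i=1/\Pp(Y_i\le1)$, so that $1\le z_i\le Z_i$. If there is no trigger in $[-1,0]$ and $Y_i\le1$ for all $i$, the merged queue is idle at time $0$. Given the marks of $u$, the $Y_i$ are independent. Each $Y_i$ is increasing in the triggers of $u$ and decreasing in its discard and recovery marks.

The Harris--FKG inequality \cite[Thm.~20.4]{LP} states that bounded functions of a Poisson process which are increasing on one part of the space and decreasing on its complement are positively correlated. It yields
\begin{equation}\label{Z}
Z\le e^{g}\prod_iz_i<\infty .
\end{equation}

\emph{A backward renewal.} Let $X$ be the least $x>0$ such that a trigger at $-x$ keeps the merged queue busy at time $0$, with $X=\infty$ if there is none. Define $X_i$ likewise, so that $X=\min_iX_i$. The event $\{X\le x\}$ depends only on the marks in $[-x,0]$. The busy set before $-X$ depends only on the marks before $-X$. By the strong Markov property in reversed time,
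\begin{equation}\label{back}
Y=1_{\{X<\infty\}}(X+Y'),\qquad \Pp(X=\infty)=1/Z,
\end{equation}
where $Y'$ is a copy of $Y$ independent of $X$. The same holds for each queue $i$.

Let $\xi=X1_{\{X<\infty\}}$ and $1\le j\le p-1$. The function $y^j1_{\{y>1\}}$ is superadditive, so \eqref{back} for queue $i$ gives
\[
e_{ij}:=\E[X_i^j;\,1<X_i<\infty]\le\E[Y_i^j;\,Y_i>1]/Z_i<\infty .
\]
Since $X=\min_iX_i$,
\begin{equation}\label{xi}
\E\xi^j\le1+\sum_ie_{ij}\le\prod_i(1+e_{ij}).
\end{equation}

By \eqref{back}, $Y$ is a geometric sum of independent terms, so $\E Y^{p-1}<\infty$. Put $w_l=Z\,\E\xi^l$. Expanding \eqref{back} gives $\E Y^j=\sum_{l<j}\binom jlw_{j-l}\,\E Y^l$. With $w=\max(w_1,w_{p-1}^{1/(p-1)})$, H\"older's inequality gives $w_l\le w^l$ for $1\le l\le p-1$. By induction, $\E Y^{p-1}\le Cw^{p-1}$. Now \eqref{age} yields
\begin{equation}\label{Dp}
\E D^p\le g\,\E D^p=pZ\,\E Y^{p-1}\le C\big(Z^p(\E\xi)^{p-1}+Z^2\,\E\xi^{p-1}\big).
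\end{equation}

\emph{The factor of one child.} By \eqref{Z}, \eqref{xi} and \eqref{Dp}, it remains to prove that
\begin{equation}\label{fac}
z_i\le1+\epsilon_i,\qquad z_i^p(1+e_{i1})^{p-1}\le1+C\epsilon_i,\qquad z_i^2(1+e_{i,p-1})\le1+C\epsilon_i .
\end{equation}
Drop the index $i$. Let $n=1+g\,\E\min(\tilde D,1)$ and $d_j=g\,\E[\tilde D^j;\tilde D>1]/n$. Then $d_0\le1$ and $d_p\le\epsilon$, so $d_j\le\min(\epsilon,\epsilon^{j/p})$ for $1\le j\le p$.

By \eqref{age}, $Z_i=nz$ and $z=1+d_1-d_0$. Hence $d_1\le z\le1+d_1$, which gives the first inequality in \eqref{fac}. Also $e_j\le d_{j+1}/z^2$. If $\epsilon\le1$, then $z-1$ and all $e_j$ are at most $\epsilon$, and \eqref{fac} follows.

If $\epsilon>1$, then $z^p\le2^p\epsilon$. H\"older's inequality gives $d_2^{p-1}\le d_1^{p-2}d_p\le z^{p-2}\epsilon$, so $z^pe_1^{p-1}\le\epsilon$. Finally $z^2e_{p-1}\le d_p\le\epsilon$. These three bounds give \eqref{fac}.
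\end{proof}

Busy periods of queue $i$ start at the long-run rate $g/Z_i$, and those of the merged queue at the rate $g/Z$. Each of the former lies inside one of the latter. The renewal-reward theorem and step 3) therefore give
\begin{equation}\label{vol}
V_u\le\E D+C\sum_i\frac Z{Z_i}\,\hat\beta_iV_i\le 1+m_u+Ce^{gs}\sum_i\hat\beta_iV_i\prod_{j\ne i}(1+\epsilon_j).
\end{equation}
No subtree appears twice in any product, which allows us to average over the tree.

\subsection*{5) Averaging over the tree}

Truncate $\T$ at any finite depth. We show, from the leaves upward, that every non-root node satisfies
\[
\mathbf E[\hat\beta_um_u]\le1\quad\text{and}\quad\mathbf E[\hat\beta_uV_u]\le1.
\]
Condition on $k_u=k$. Since $s^p=k$, \eqref{one} gives $\epsilon_i\le Cgs(1+\hat\beta_im_i)/k$. There are at most $k+1$ indices, and the subtrees are independent. By the induction hypothesis, each product in Lemma \ref{merge} and \eqref{vol} has expectation at most $e^{Cgs}$. Using \eqref{g}, $f_k\le1$ and $1/p<\theta$, we obtain
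\begin{equation}\label{lin}
\mathbf E[m_u+V_u\mid k_u=k]\le Cke^{Cgs}\le C_1\,k\exp(f_kk^\theta).
\end{equation}
With $\varepsilon=1/C_1$, condition \eqref{small} closes the induction.

Inequality \eqref{lin} also applies at the root. Since $e^y\le e+ye^y$ for $y\ge0$, it gives
\[
\mathbf E\,V_{\mathrm{root}}\le C_2:=C_1\langle k\rangle\big(e+\R_\theta(f)\big),
\]
uniformly in the truncation depth.

\subsection*{6) Return to the graph}

Put $T=1/\lambda$. Apply Lemma \ref{speed} with $h=0$ and intervals of length $2T$, and choose $H$ such that $\mathbf E\,\phi_H(\mathrm{root})\le\lambda$. Call a node $w$ \emph{regular} if $B(w,3H+1)$ is a tree with at most $K$ nodes. Choose $K$ so that the root of $\T$ is regular with probability at least $1-\lambda$.

If $B(v,2H+1)$ is a tree with at most $K$ nodes, apply step 2) to $B(v,2H)$ rooted at $v$. Let $F_v(t)$ be the expected number of nodes $w$ with $(w,t)\in O_v(0)$. For all other $v$, put $F_v=0$. By step 5), $\int_0^\infty\mathbf E F_{\mathrm{root}}(t)\,dt\le C_2$. So some $T'\in[T,2T]$ has $\mathbf E F_{\mathrm{root}}(T')\le C_2\lambda$.

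Let $t\ge T'$, and let $w$ be a regular node infected at time $t$. Trace its chain back to time $t-T'$ or to an injection, whichever is met first. Except with probability $\phi_H(w)$, this piece stays in $B(w,H)$. If it starts at $v$, it then stays in $B(v,2H)$, and the claim of step 2) applies. Summing over starting nodes and injection times gives
\[
I_N(t)\le\frac1N\sum_v\Big(1_{\{v\text{ not regular}\}}+\phi_H(v)+F_v(T')+\lambda\int_0^\infty F_v(y)\,dy\Big).
\]
If all nodes start susceptible, this also holds for $t<T'$, because every chain begins with an injection.

The right side does not depend on $t$, the policy or the initial state. It is the average of a bounded local function. By \eqref{LC}, it is whp at most $(3+2C_2)\lambda$. \hfill$\square$

\section*{Appendix B: Proof of Lemma \ref{compare}}

Realize the process with independent Poisson marks. Each directed link has \emph{arrows} of rate $\beta$. Each node has injection marks of rate $\lambda$, marks of rate $1$ from which the transitions $S\to L$ are thinned, and recovery, discard and miss marks as in Appendix A. Here the outcome of every inspection is given by the mark that ends it.

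Fix a time $t$ and a node whose neighborhood of sufficiently large radius is a tree, and root the tree at that node. Assign to the site $(v,n)$ the unit intervals $J_1=[t-n-2,t-n-1]$ and $J_2=[t-n-1,t-n]$. Declare the site open if all of the following hold:
\begin{itemize}
\item $v$ has no recovery mark and no $S\to L$ mark in $J_1\cup J_2$;
\item $v$ has a discard mark in the first third of $J_1$, none in the rest of $J_1$, and a miss mark in the last third of $J_1$;
\item if $v$ is not the root, there is an arrow from its parent in the middle third of $J_1$ and an arrow to its parent in the middle third of $J_2$.
\end{itemize}
By the parity constraint, different sites use disjoint sets of marks. Each site is open with probability at least $\eta\beta^2b_{k_v}$, for some $\eta=\eta(\kappa)\in(0,1]$.

Suppose that $(v,n)$ is open and that a false item reaches $v$ in the middle third of $J_1$. At that time $v$ is not latent, so immediately afterward it is exposed or infected. It is therefore infected by the end of $J_1$ and throughout $J_2$, whatever the policy.

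Along an open walk, the interval $J_2$ of $(v_{n+1},n+1)$ is the interval $J_1$ of $(v_n,n)$, and the arrow from $v_{n+1}$ to $v_n$ is present. Hence an injection in the middle third of $J_1$, at any site of an open walk from $(\mathrm{root},0)$, makes the root infected at time $t$.

Let $\iota_0>0$ be the probability of an infinite open walk on $\T$. Injections are independent of the site states, so a given open walk with $n$ sites receives such an injection with probability $1-e^{-\lambda n/3}$. Choose $n$ to make this exceed $1/2$. By \eqref{LC}, whp $I_N(t)\ge\iota_0/2$ for all $t\ge n+1$, all policies and all initial states.

A walk that always moves away from the root uses no arrows from parents. Dropping that requirement replaces $\beta^2$ by $\beta$. \hfill$\square$

\section*{Appendix C: Proof of Lemma \ref{echo}}

Call a subtree with top node $o$ \emph{$(x,\pi)$-recurrent} if any two sites of $o$ at most $x$ apart in time, possibly equal, are joined by an open walk in the subtree with probability at least $\pi$. Call two distinct sites of a node $u$ \emph{linked} if they are joined by a walk whose interior sites are open.

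Suppose that $n$ children of $u$ are the top nodes of $(x,\pi)$-recurrent subtrees. Then two sites of $u$ at most $x+2$ apart are linked through one of these subtrees with probability at least
\begin{equation}\label{link}
1-e^{-n\pi},
\end{equation}
independently of the states of the sites of $u$.

\subsection*{1) Cells}

By \eqref{bad}, there are arbitrarily large $d$ with $P(d)>0$ and $a_d\ge d^{-1/4}$. Fix such a $d$, large enough for the estimates in steps 1) and 2), and put $\pi=a_d^3/2$. Then $(d-2)\pi\ge d^{1/4}/3$.

Consider a complete $(d-2)$-ary tree of depth $j$ whose nodes all have degree $d$ in $\T$. For $j=0$ it is $(0,\pi)$-recurrent. If it is $(x,\pi)$-recurrent for depth $j$, then it is $(2x+4,\pi)$-recurrent for depth $j+1$. Indeed, it suffices that at most three sites of the top node are open and at most two links are present. By \eqref{link}, this has probability at least $a_d^3(1-2e^{-(d-2)\pi})\ge\pi$.

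Fix a depth for which the tree is $(4d,\pi)$-recurrent, and call this tree a \emph{cell}.

\subsection*{2) Combs}

A \emph{comb} of length $m$ is a descending path $u_1,\dots,u_m$ of nodes of degree $d$, each having $d-2$ further children that are the top nodes of cells. We claim that a comb is $(2^m,\pi)$-recurrent. For the proof, extend it to an auxiliary infinite comb.

Let $W_n=[2dn,2d(n+1))$. Call the block $(y,n)$, with $y\ge1$, \emph{good} if both of the following hold:
\begin{itemize}
\item any two sites of $u_y$ in $W_{n-1}\cup W_n$ are linked through its cells;
\item for each $y'=y\pm1\ge1$, there are $t,t+1\in W_n$ such that $(u_y,t)$ and $(u_{y'},t+1)$ are open.
\end{itemize}
A block is bad with probability at most $4d^2e^{-(d-2)\pi}+2(1-a_d^2)^{d-1}$, which is below $100^{-6}$ for large $d$. Blocks with the same residues of $y$ modulo $3$ and of $n$ modulo $2$ are independent. Hence any $j$ given blocks are all bad with probability at most $100^{-j}$.

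We now use the argument of \cite{DDGHS}. Consider paths in $\{y\ge0\}$ that start at level $y=0$. They may step from $(y,n)$ to $(y+1,n)$ if the latter block is bad, and they may always step to $(y-1,n\pm1)$. Let $G(n)$ be one plus the highest level reached in column $n$.

A self-avoiding path to $(h,n)$ with $j$ downward steps enters $h+j$ bad blocks, and there are at most $3^{h+2j}$ such paths. Summing over $j$ and over the levels from $h$ upward gives
\[
\Pp(G(n)>h)\le2(0.03)^h,\qquad h\ge1 .
\]
By maximality, $(G(n),n)$ is good and $|G(n+1)-G(n)|\le1$.

Take two distinct sites of $u_1$ at most $2^m$ apart. By translation, they lie in $W_0$ and $W_{n^*}$ with $n^*\le2^m$. If $n^*\le1$, use \eqref{link}. Otherwise, with probability at least $1-0.12-2(0.06)^m\ge1/2$, we have $G(1)=G(n^*)=1$ and $G(n)\le m$ for $1\le n\le n^*$.

On this event, each block $(G(n),n)$ with $n<n^*$ carries a walk from any site of $u_{G(n)}$ in $W_{n-1}$ to an open site of $u_{G(n+1)}$ in $W_n$. The last block completes a link between the two given sites, within the first $m$ levels. The existence of such a link is independent of the states of the two sites. They are thus joined by an open walk with probability at least $a_d^2/2\ge\pi$, which proves the claim.

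\subsection*{3) Relays}

A comb of length $m$ has $O(m)$ nodes. So a non-root node of $\T$ is the top of such a comb with probability at least $e^{-C_dm}$, for a constant $C_d\ge1$. For large $k$, take $m=\lfloor\log k/(4C_d)\rfloor$. This probability is then at least $k^{-1/4}$, and $x:=2^m\ge k^\delta$ for some fixed $\delta\in(0,1/2]$.

Let $\theta=\delta/4$, and let $k$ be large and satisfy \eqref{bad}. A \emph{relay} is a node of degree $k$ such that at least $\sqrt k$ of its first $k-2$ children are the tops of combs of length $m$. By the Chernoff bound, a non-root node is a relay with probability at least $q_k/2\ge e^{-k^\theta}/2$.

Let $J=\lceil\exp(k^{2\theta})\rceil$, and suppose that a walk is at the site $(u,t)$ of a relay. It can be extended to every open site of $u$ in $(t,t+J]$ unless $x/2$ consecutive sites of $u$ are closed, or two sites at most $x$ apart are not linked through the combs. The probability of this failure is at most
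\begin{equation}\label{mem}
Je^{-a_kx/2}+J^2e^{-\pi\sqrt k}.
\end{equation}
It tends to zero as $k\to\infty$, because $a_kx\ge\eta_0k^{3\theta}$ and $2\theta\le1/4$.

\subsection*{4) A branching process of relays}

Choose $K_0$ such that $\varrho=\sum_{j\le K_0}q_j(j-1)>1$, and put $a_*=\min_{j\le K_0}a_j>0$. A \emph{successor} of a relay $u$ is a relay reached from $u$ by a descending path with $l$ intermediate nodes, all of degree at most $K_0$, the first of which is the last child of $u$. The expected number of successors is at least $\varrho^le^{-k^\theta}/2$. It is at least $4$ for a suitable $l=O(k^\theta)$.

For a given starting time, the walk straight down such a path is open with probability at least $a_k^2a_*^l=\exp(-O(k^\theta))$. Different starting times use disjoint sites. So one of these walks starting in $(t,t+J]$ is open with probability tending to one. Together with \eqref{mem}, this shows that for large $k$ each successor is reached from $(u,t)$ with probability at least $1/2$, by a walk that uses only $u$, its combs and the connecting path.

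Restart the construction at each successor $u'$, at the first time it is reached in this way. The later sites of $u'$, all sites below $u'$, and the subtree of its last child have not been examined. The relays reached therefore dominate a Galton--Watson process of mean at least $2$, which survives with positive probability. With positive probability, the root is a relay and $(\mathrm{root},0)$ is open. An infinite line of descent then gives an infinite open walk. \hfill$\square$

\section*{Appendix D: Proof of Lemma \ref{selfish}}

Effective transmissions into a node of degree $k$ have rate at most $\beta$ if $k\le K'$, and at most $\beta b_k$ otherwise. Since $\R<\infty$, Lemma \ref{speed} applies to these rates. Fix $h\ge1$, and use that lemma with inner radius $h+1$ and the time interval $[0,h+2]$.

Let $B(v_0,H)$ be a tree, and let $\mathcal A$ be the event that there is an injection at $v_0$ during $[0,1]$. Say that \emph{interference} occurs if, by time $h+2$, there is a further injection in $B(v_0,H)$ or the path of Lemma \ref{speed} appears. The probability that both $\mathcal A$ and interference occur is at most $\lambda\,\omega(v_0)$, where
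\[
\omega(v_0)=\min\big(1,\ \phi_H(v_0)+\lambda(h+2)|B(v_0,H)|\big).
\]
By \eqref{LC}, the average of $\omega$ over the nodes is whp as small as we wish, if $H$ is large and then $\lambda$ is small.

Consider a self-avoiding path $v_0,\dots,v_h$ of nodes of degree at most $K$. The node $v_0$ becomes latent at rate at most one, and $\min_{k\le K}b_k>0$. So with probability at least $\eta_1\lambda$, the event $\mathcal A$ occurs and, by time $2$, either $v_0$ has been infected or there is interference. Here $\eta_1>0$ does not depend on $h$, $H$ or $\lambda$.

In the absence of interference, all infections in $B(v_0,h+1)$ descend from this injection by chains inside the tree $B(v_0,H)$. Hence, until $v_{j+1}$ is first infected, its only possible infected neighbor is $v_j$, and it is susceptible or latent. While $v_j$ is infected, $v_{j+1}$ leaves $L$ at rate at least $\kappa$, cannot return to $L$, and moves from $S$ to $I$ at rate at least $\beta$. Meanwhile $v_j$ recovers at rate at most $1/\kappa$. So, given the history at the first infection of $v_j$, with probability at least $\eta'\beta$ either $v_{j+1}$ is infected or interference occurs within one time unit. This defines $\eta'=\eta'(\kappa)$.

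It follows that the injection at $v_0$ infects $v_h$ by time $h+2$ with probability at least
\[
\lambda\big(\eta_1(\eta'\beta)^h-\omega(v_0)\big).
\]
At most $K^h$ such paths start at any node. By \eqref{LC}, their number per node is whp at least a constant times $\big(\sum_{k\le K}q_k(k-1)\big)^h$. Each infection has a unique origin, so different paths account for different infections. For small $\lambda$, the expected number of infections by time $h+2$ is therefore whp at least $\eta_2\Gamma^h\lambda N$, with $\eta_2>0$ independent of $h$.

On the other hand, each of these infections has either ended in a recovery or is still in progress at time $h+2$. If $\sup_tI_N(t)\le C\lambda$, their expected number is at most $(1+(h+2)/\kappa)\,C\lambda N$. Since $\Gamma>1$, the two bounds are incompatible for large $h$. \hfill$\square$

\end{document}
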